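# Sharp isotropic variance rates for Gaussian mixtures in dimension three and in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for the common isotropic variance of a Gaussian location mixture in $\mathbb R^3$ with at most $k$ bounded means, for every $k\ne4$. The rate is $n^{-1/(2m)}$, where $m$ is the least integer with $\binom{m+3}{3}>k$. Beyond four components it therefore changes exactly at the tetrahedral numbers $10,20,35,56,\dots$. We also locate the transitions in high dimension. Uniformly for $m=o(\sqrt d)$, the rate first reaches $n^{-1/(2m)}$ at $(1+o(1))\binom{d+m-1}{d}$ components. No separation or weight conditions are imposed. Both results come from pairs of positive atomic laws whose moments agree through degree $2m-1$ after one of them is smoothed by a Gaussian. In dimension three we construct such pairs with the least possible number of atoms for every $m\ge3$, by bringing in layers of atoms from infinity along the vertices of a line arrangement. In high dimension we use the symmetries of the regular simplex.

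## 1 Introduction

On the line, the common variance of a $k$-component Gaussian mixture has minimax rate $n^{-1/(2k)}$. Wu and Yang [2] proved this, building on Lindsay's moment estimator [5], and Doss, Wu, Yang and Zhou [3] extended the upper bound to isotropic noise in $\mathbb R^d$. When $k\le d$, the eigenvalue identity of Hsu and Kakade [4] gives the parametric rate. This paper concerns the overcomplete case $k>d\ge3$.

Schubr [1, Theorem 3.3] proved the general upper bound $n^{-1/(2m)}$, where $m$ is the least integer with $\binom{d+m}{d}>k$. For $k>d$, that paper shows the bound to be sharp in three situations:

- in the plane for $k\le35$;
- for $\lceil3d/2\rceil\le k<\binom{d+2}{2}$;
- whenever the Gaussian has a positive cubature of degree $2m-1$ with at most $k$ nodes.

For $d\ge3$ and $m\ge3$ only the last criterion applies, and Möller's lower bound for cubature prevents it from locating any transition.

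Section 2 states our results and reduces them to a moment-matching problem. Section 3 solves that problem in dimension three, which is critical for it. At the threshold $k=\binom{d+m-1}{d}$, two $k$-atomic laws have about $2(d+1)k$ parameters, and for large $m$ they must satisfy about $2^dk$ equations. The counts agree to leading order exactly when $d=3$, so almost every parameter has to be used. We construct solutions of all orders $m\ge3$ without a spare atom. Section 4 treats high dimension, where the count is unfavourable but symmetry removes most of the equations. Section 5 compares the constructions with cubature and lists the cases we do not cover.

Arbitrary common covariances are treated in [1, Section 2] and by Bui [6]. Agostini, Améndola and Ranestad [7] study the action of Gaussian smoothing on moment varieties for generic parameters, and Curto and di Dio [8] study the heat evolution of moment sequences. Minimax rates depend on the exceptional configurations constructed here.

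## 2 Variance estimation and heat pairs

We state the two minimax theorems and derive them from the existence of moment-matching pairs with few atoms.

### 2.1 Model and results

The data are $n$ independent draws from $\mu*N(0,tI_d)$. The law $\mu$ has at most $k$ atoms in the ball of radius $R_0>0$, and $t\in[t_-,t_+]$ with $0\le t_-<t_+<\infty$. Put

$$\mathcal R_n(d,k)=\inf_{\hat t}\sup_{\mu,t}\mathbb E|\hat t-t|,\qquad m(d,k)=\min\Big\{m:\binom{d+m}{d}>k\Big\}.$$

Constants in $\asymp$ may depend on $d,k,R_0,t_\pm$, but not on $n$.

**Theorem 2.1.** *For every $k\ge1$ other than $4$,*
$$\mathcal R_n(3,k)\asymp n^{-1/(2m(3,k))}.$$

| $k$ | 1–3 | 5–9 | 10–19 | 20–34 | 35–55 | 56–83 | … |
|---|---|---|---|---|---|---|---|
| Rate | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/10}$ | $n^{-1/12}$ | … |

Let $k_m(d)$ be the least $k$ for which $\liminf_n n^{1/(2m)}\mathcal R_n(d,k)>0$.

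**Theorem 2.2.** *For all $d\ge1$ and $m\ge2$,*
$$\binom{d+m-1}{d}\le k_m(d)\le\binom{d+16m-15}{m-1}\le e^{16m^2/d}\binom{d+m-1}{d}.$$
*Moreover $k_2(d)\le d+2$, and $\mathcal R_n(d,k)\asymp n^{-1/(2m)}$ whenever $k_m(d)\le k<\binom{d+m}{d}$.*

There are $(d/m)\binom{d+m-1}{d}$ values of $k$ with $m(d,k)=m$. Theorem 2.2 determines the rate for all but a fraction at most $(e^{16m^2/d}-1)m/d$ of them. This fraction tends to zero as $d\to\infty$, uniformly for $m^2\le(d\log d)/40$.

### 2.2 From matching moments to minimax rates

For all fixed $d,k$, the bound
$$\mathcal R_n(d,k)\le Cn^{-1/(2m(d,k))}\tag{1}$$
is [1, Theorem 3.3]. We recall the argument. Fit the moments through degree $2m$ by an admissible mixture, so that the discrepancy $\delta$ from the true moments has expectation $O(n^{-1/2})$. Let $\tau$ be the gap between the fitted and true variances. A normalized polynomial $P$ of degree at most $m$ vanishes on the atoms of the law with smaller noise. After removing that noise from the moment equations, the other law integrates $P^2$ to at least $c\tau^m$ and at most $C\delta$. Jensen's inequality gives (1).

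A *heat pair of order $m$ and size $k$* consists of probability laws $\mu,\nu$, each with at most $k$ atoms, such that for some $\tau>0$ the laws $\mu*N(0,\tau I)$ and $\nu$ have the same moments through degree $2m-1$. Its size is at least $\binom{d+m-1}{d}$. Otherwise a nonzero polynomial of degree at most $m-1$ would vanish on the atoms of $\nu$, and its square would distinguish the two laws.

The next lemma is the $d$-dimensional form of [1, Lemma 6.2].

**Lemma 2.3.** *If a heat pair of order $m$ and size $k$ exists in $\mathbb R^d$, then $\mathcal R_n(d,k)\ge cn^{-1/(2m)}$.*

*Proof.* Center the pair and put $\lambda=\mu*N(0,\tau I)$ and $t_0=(t_-+t_+)/2$. Scale $\mu$ and $\nu$ by a small $h>0$, and give them noise variances $t_0+h^2\tau$ and $t_0$. Both mixtures are admissible. Their likelihood ratios with respect to $N(0,t_0I)$ have squared distance, in $L^2$ of that Gaussian,
$$\iint e^{h^2y\cdot y'/t_0}\,d(\lambda-\nu)(y)\,d(\lambda-\nu)(y')=\sum_{l\ge2m}\frac{h^{2l}}{t_0^l\,l!}\Big\|\int y^{\otimes l}\,d(\lambda-\nu)\Big\|^2.$$
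The squared norms are at most $C^ll!$, so the sum is $O(h^{4m})$. Since $\nu$ is centered, Jensen's inequality bounds the second likelihood ratio below by a positive constant. The chi-square divergence is therefore $O(h^{4m})$. Take $h=cn^{-1/(4m)}$ and apply Le Cam's two-point bound to the variance gap $h^2\tau$. □

The pair $\mu=\nu=\delta_0$ has order one. Theorem 2.1 now follows from (1), Lemma 2.3 and Theorem 3.1 below. Theorem 2.2 follows in the same way from Theorem 4.1, together with the estimate, for $s=m-1$,
$$\binom{d+16s+1}{s}\Big/\binom{d+s}{s}=\prod_{l=1}^s\Big(1+\frac{15s+1}{d+l}\Big)\le e^{16s^2/d}.$$

## 3 Heat pairs of minimal size in dimension three

We linearize the matching equations at $\tau=0$ and solve them two degrees at a time. Each step adds a layer of distant atoms and reduces to a system of equations for ternary forms. The first step gives $\mu$ one atom more than $\nu$, and the last step gives $\nu$ one atom more than $\mu$.

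### 3.1 Result and linearization

**Theorem 3.1.** *In $\mathbb R^3$ there is a heat pair of order $2$ and size $5$. For every $m\ge3$ there is a heat pair of order $m$ and size $\binom{m+2}{3}$.*

The device of dividing the equations by $\tau$ is used for the planar examples in [1, Section 6]. Testing Jacobians against singular polynomials is Terracini's method, familiar from polynomial interpolation [9]. The vertex sets in Section 3.3 are the lattices of Chung and Yao [10].

Let $\mathcal P_l$ denote the polynomials of degree at most $l$ on $\mathbb R^3$, and $\mathcal H_l$ the forms of degree $l$. Write $f_l$ for the degree-$l$ part of $f$.

A solution of a smooth system is *regular* if the derivative with respect to the unknowns is onto. By the implicit function theorem, a small smooth perturbation of the system then has a nearby regular solution. Our systems state that a linear functional vanishes on a space of polynomials. For them, regularity means that no nonzero polynomial in that space is annihilated by every partial derivative of the functional with respect to the unknowns.

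A *configuration with $r$ nodes* is a functional
$$\mathcal E(f)=\sum_{i=0}^{r-1}\big[w_i\Delta f(x_i)+\alpha_if(x_i)+b_i\cdot\nabla f(x_i)\big]+\sum_{l\ge2}\sigma^{l-2}f_l(z)-\omega f(y).\tag{2}$$
Here $x_0=0$, $w_i>0$, $\alpha_i,\sigma\in\mathbb R$, and $x_i,b_i,z,y\in\mathbb R^3$. The last term, called the *sink*, may be absent. If it is present, $\omega>0$. All these quantities except $x_0$ are unknowns.

**Lemma 3.2.** *If a configuration with $r$ nodes is a regular solution of $\mathcal E=0$ on $\mathcal P_{2m-1}$, there is a heat pair of order $m$ and size $r+1$.*

*Proof.* For $\tau>0$ the equation $Y^2=\sigma Y+\tau/w_0$ has roots of opposite signs. Let $Y$ be the mean-zero variable on these roots. The recurrence for its moments shows that, for $l\ge2$, the quantity $w_0\mathbb EY^l/\tau$ is a polynomial in $\sigma$ and $\tau/w_0$, equal to $\sigma^{l-2}$ at $\tau=0$. Put
$$\mu=w_0\,\mathcal L(Yz)+\sum_{i\ge1}w_i\delta_{x_i},\qquad\nu=\sum_{i\ge0}(w_i-\tau\alpha_i)\,\delta_{x_i-\tau b_i/w_i}+\tau\omega\,\delta_y.$$
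On $\mathcal P_{2m-1}$, the functional $\tau^{-1}(\mu*N(0,2\tau I)-\nu)$ extends smoothly to $\tau=0$, where it equals $\mathcal E$. By regularity, for small $\tau>0$ it vanishes at nearby values of the unknowns. Both measures are then positive, have the same mass, and have at most $r+1$ atoms. Normalize them. □

### 3.2 Nodes at infinity

A *ray of level $j$* is a functional
$$-\Gamma f_{2j}(u)-B\cdot\nabla f_{2j+1}(u),\qquad\Gamma>0,\quad u\ne0,\quad B\in\mathbb R^3.$$
A *heated* ray has the further term $H\Delta f_{2j+1}(u)$, with $H\ne0$. A *$j$-scheme* is a configuration together with finitely many rays of level $j$, such that their sum vanishes on $\mathcal P_{2j+1}$ and this solution is regular. The parameters of the rays count as unknowns. The scheme is *plain* if it has no sink and no heated ray.

A ray is a limit of nodes. Put $p=B/\Gamma$ and $\phi(s)=f(p+su)=\sum_l\phi_ls^l$. On $\mathcal P_{2j+1}$ an unheated ray equals $-\Gamma\phi_{2j}$. For $f\in\mathcal P_{2j+3}$,
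$$\Gamma R^{-2j}\big[R\phi'(R)-(2j+1)\phi(R)\big]=-\Gamma\phi_{2j}+\Gamma R^2(\phi_{2j+2}+2R\phi_{2j+3})+O(1/|R|).\tag{3}$$
The left side has the form $\alpha f(x)+b\cdot\nabla f(x)$ at $x=p+Ru$.

**Lemma 3.3.** *A $j$-scheme with a total of $r$ nodes and rays gives a heat pair of order $j+1$ and size $r+1$.*

*Proof.* Replace each ray by a node at $p+Ru$ with first-order part (3). For an unheated ray take $R=1/\epsilon$ and $w=R^{-2j}$. For a heated ray take $R=\operatorname{sign}(H)/\epsilon$ and $w=HR^{1-2j}>0$. On $\mathcal P_{2j+1}$ the resulting functional is smooth at $\epsilon=0$, where it equals the scheme. For small $\epsilon>0$ it therefore has a regular zero. By the chain rule, that zero is also regular as a configuration. Apply Lemma 3.2. □

We next describe the equations for raising the level. Let $j\ge2$ and $J=j+1$, and fix a finite set $U$ of nonzero vectors. The unknowns are

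- $M_u>0$, $\rho_u\ne0$ and $\beta_u,\beta_u'\in\mathbb R^3$, for $u\in U$;
- $\gamma_a>0$, $v_a\in\mathbb R^3\setminus\{0\}$ and $B_a\in\mathbb R^3$, for $1\le a\le J$.

The even and odd equations are
$$\sum_{u}\big[M_u\Delta f(u)+\beta_u\cdot\nabla f(u)\big]=\sum_a\gamma_af(v_a)\qquad(f\in\mathcal H_{2j}),\tag{E}$$
$$\sum_u\big[M_u\rho_u\Delta h(u)+\beta_u'\cdot\nabla h(u)\big]=\sum_aB_a\cdot\nabla h(v_a)\qquad(h\in\mathcal H_{2j+1}).\tag{O}$$
At the last level we replace (O) by
$$\begin{aligned}&\sum_u\big[(M_u\rho_u+H_u)\Delta h(u)+\beta'_u\cdot\nabla h(u)\big]+H_2\Delta h(v_2)+H_3\Delta h(v_3)\\&\qquad=\gamma_1\rho_1h(v_1)+\sum_{a\ge2}B_a\cdot\nabla h(v_a)\qquad(h\in\mathcal H_{2j+1}),\end{aligned}\tag{O*}$$
with additional nonzero unknowns $H_u,H_2,H_3,\rho_1$. In rays and in these equations, a rescaling of $u$ is absorbed by the coefficients. We may thus regard directions as points of the projective plane.

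**Lemma 3.4.** *Suppose a plain $(j-1)$-scheme has $r$ nodes and ray directions $U$.*

1. *If (E), (O) have a regular joint solution, there are plain $j$-schemes with $r+|U|$ nodes whose ray directions are arbitrarily close to $U\cup\{v_1,\dots,v_J\}$.*
2. *If (E), (O\*) have a regular joint solution, there is a $j$-scheme with $r+|U|$ nodes and $|U|+j$ rays.*

*Proof.* Consider an old ray $(u,\Gamma,B)$, and put $p=B/\Gamma$ and $R=\rho_u\epsilon^{-2}$. Replace it by a node at $p+Ru$, with weight $w=\epsilon^{-1}M_uR^{2-2j}>0$ and with first-order part (3) at level $j-1$. By Euler's identity, that part equals
$$-\Gamma\phi_{2j-2}+\Gamma R^2\big[f_{2j}(u)+q\cdot\nabla f_{2j+1}(u)\big]+O(\epsilon^2),\qquad q=p+\frac{2R}{2j+1}u,$$
on $\mathcal P_{2j+1}$. To offset the large middle term, add a ray of level $j$ with
$$u'=u-\frac{\beta_u}{\epsilon\Gamma R^2},\qquad\Gamma'=\Gamma R^2,\qquad B'=\Gamma R^2q-\epsilon^{-3}\Big(\beta'_u-\frac{4j}{2j+1}\rho_u\beta_u\Big).$$
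Here $u'-u=O(\epsilon^3)$. For $f\in\mathcal H_{2j}$ and $h\in\mathcal H_{2j+1}$, Taylor expansion and the identity $\nabla^2h(u)u=2j\nabla h(u)$ give
$$\Gamma R^2[f(u)-f(u')]=\epsilon^{-1}\beta_u\cdot\nabla f(u)+O(\epsilon^2),$$
$$\Gamma R^2q\cdot[\nabla h(u)-\nabla h(u')]=\epsilon^{-3}\frac{4j}{2j+1}\rho_u\,\beta_u\cdot\nabla h(u)+O(\epsilon^{-1}).$$
Including the term $w\Delta$, the new node and the new ray together contribute

- the old ray plus $O(\epsilon)$, on $\mathcal P_{2j-1}$;
- $\epsilon^{-1}[M_u\Delta f(u)+\beta_u\cdot\nabla f(u)]+O(1)$, on $\mathcal H_{2j}$;
- $\epsilon^{-3}[M_u\rho_u\Delta h(u)+\beta_u'\cdot\nabla h(u)]+O(\epsilon^{-1})$, on $\mathcal H_{2j+1}$.

The old configuration does not depend on $\epsilon$.

For part 1, add the rays $(v_a,\epsilon^{-1}\gamma_a,\epsilon^{-3}B_a)$. Multiply the equations in degrees $2j$ and $2j+1$ by $\epsilon$ and $\epsilon^3$. Every term is a Laurent polynomial in $\epsilon$ with coefficients smooth in the unknowns, so the rescaled system is smooth at $\epsilon=0$. There it consists of the equations of the old scheme, followed by (E) and (O). Its derivative is block triangular, and both diagonal blocks are onto. Hence it has regular solutions for small $\epsilon>0$, converging to the given one. By the chain rule they are $j$-schemes.

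For part 2, heat the rays at $u',v_2,v_3$ with coefficients $\epsilon^{-3}H_u,\epsilon^{-3}H_2,\epsilon^{-3}H_3$. Replace the ray at $v_1$ by a sink with
$$y=R_1v_1,\qquad R_1=\rho_1\epsilon^{-2},\qquad\omega=\epsilon^{-1}\gamma_1R_1^{-2j}>0.$$
On the three spaces above, the sink contributes $O(\epsilon)$, $-\epsilon^{-1}\gamma_1f(v_1)$ and $-\epsilon^{-3}\gamma_1\rho_1h(v_1)$. The limiting odd equation is now (O\*), and the same argument applies. □

### 3.3 The even equation on a line arrangement

For $\xi\in\mathbb R^3$ define
$$L_1=\xi_1,\qquad L_a=c_a^2\xi_1+\xi_2+c_a\xi_3,\quad c_a=a-2\quad(a\ge2).$$
*Line $a$* is the projective line $L_a=0$. By Vandermonde's formula, $\det(\nabla L_a,\nabla L_b,\nabla L_e)>0$ for $a<b<e$. In particular no three lines meet. Put $g_{ab}=\nabla L_a\cdot\nabla L_b$. Then
$$g_{11}=g_{22}=1,\qquad g_{12}=0,\qquad g_{ab}>0\ \text{ for all other pairs}.$$
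Let $u_{ab}$ be the vertex where lines $a$ and $b$ meet, and let $S_J=\{u_{ab}:a<b\le J\}$. Through Section 3.5 we take $U=S_J$, where $J=j+1\ge3$. Each of the first $J$ lines carries $j$ vertices.

Call a form *singular* at a point if its gradient vanishes there, and *balanced* if its Laplacian also vanishes there. Put
$$F=L_1\cdots L_J,\qquad P_a=F/L_a,\qquad\Pi_{ab}=\frac{F}{L_aL_b}(u_{ab})\ne0.$$
The form $F/(L_aL_b)$ vanishes at every vertex except $u_{ab}$. Counting dimensions, these forms are a basis of $\mathcal H_{j-1}$.

The forms in $\mathcal H_{2j}$ singular on $U$ are exactly
$$f=\sum_{a,b}x_{ab}P_aP_b,\qquad x_{ab}=x_{ba}.\tag{4}$$
Indeed, such a form has $j$ double zeros on line $a$, so it agrees there with a multiple of $P_a^2$. Subtracting these multiples leaves a form divisible by $F$, and we expand the quotient in the basis above. At $u_{ab}$ we have $\nabla P_a=\Pi_{ab}\nabla L_b$ and $\nabla P_b=\Pi_{ab}\nabla L_a$, while the other $\nabla P_e$ vanish. Thus
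$$\Delta f(u_{ab})=2\Pi_{ab}^2\,(g_{bb}x_{aa}+2g_{ab}x_{ab}+g_{aa}x_{bb}).\tag{5}$$

**Lemma 3.5.** *Let $v_1^0$ and $v_2^0$ lie on lines $1$ and $2$, with*
$$L_b(v_1^0)>0\quad(2\le b\le J),\qquad L_1(v_2^0)<0<L_b(v_2^0)\quad(3\le b\le J).\tag{6}$$
*Fix vectors $z_1,z_2$ with $L_1(z_1)=L_2(z_2)=1$. There are arbitrarily small $e_1,e_2>0$ with the following property. For $v_1=v_1^0+e_1z_1$, $v_2=v_2^0+e_2z_2$, and any nonvertex points $v_a$ on lines $a=3,\dots,J$, equation (E) has a solution with all $M_u$ and $\gamma_a$ positive.*

*Proof.* Suitable $\beta_u$ exist exactly when (E) holds on the forms (4). Put $W_{ab}=2M_{u_{ab}}\Pi_{ab}^2$ and $G_a=\gamma_aP_a(v_a)^2$. Put also $y_b=P_b(v_1)/P_1(v_1)$ and $y_b'=P_b(v_2)/P_2(v_2)$, so that
$$y_1=y_2'=1,\qquad y_b=\frac{e_1}{L_b(v_1)}\ \ (b\ne1),\qquad y'_b=\frac{e_2}{L_b(v_2)}\ \ (b\ne2).$$
By (5), the equations are
$$W_{ab}g_{ab}=G_1y_ay_b+G_2y_a'y_b'\quad(a\ne b),\qquad\sum_{b\ne a}W_{ab}g_{bb}=G_1y_a^2+G_2y_a'^2+G_a\mathbf 1_{\{a\ge3\}}.$$
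Set $W_{12}=1$. Define the other $W_{ab}$ by the first family, and define $G_3,\dots,G_J$ by the second. Three equations remain: $G_1y_2+G_2y_1'=0$, and the second family for $a=1,2$.

At $e_1=0$ these have the solution $(G_1,G_2,e_2)=(1,1,0)$, with an invertible triangular Jacobian in these three variables. The solution continues to small $e_1>0$, with
$$e_2=-\frac{L_1(v_2^0)}{L_2(v_1^0)}\,e_1+O(e_1^2)>0.$$
For $b\ge3$, both $y_b$ and $y_b'$ are then positive and of exact order $e_1$, and hence so are $W_{1b}$ and $W_{2b}$. For distinct $a,b\ge3$, $W_{ab}$ is positive and of order $e_1^2$. Finally $G_a=W_{1a}+W_{2a}+O(e_1^2)>0$ for $a\ge3$. □

### 3.4 The intermediate levels

**Lemma 3.6.** *For $U=S_J$, the system (E), (O) has regular solutions with $U\cup\{v_1,\dots,v_J\}$ arbitrarily close to $S_{J+1}$.*

*Proof.* Put $L=L_{J+1}$ and $c=c_{J+1}$, and scale each $u\in U$ so that $L(u)=1$. The vertices on line $J+1$ are
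$$v_1^0=(0,c,-1),\qquad v_2^0=(-1,0,c),\qquad v_a=(1,c_ac,-c_a-c)\quad(3\le a\le J).$$
They satisfy (6). Apply Lemma 3.5 with $z_1,z_2\in\ker L$. This solves (E) with every $v_a$ on line $J+1$, and with $v_1$ on none of the first $J$ lines.

*The odd equation.* Take $\rho_u=1$. Suitable $\beta'_u,B_a$ exist if $\sum_uM_u\Delta h(u)=0$ for every $h\in\mathcal H_{2j+1}$ singular on $U$ and at all $v_a$. Such an $h$ has $j+1$ double zeros on line $J+1$, so $h=L\tilde f$. The form $\tilde f$ is singular on $U$, vanishes at every $v_a$, and satisfies $\Delta\tilde f=\Delta h$ on $U$. The required identity is therefore (E) applied to $\tilde f$.

*A positivity property.* We claim that
$$L_J(B_J)>0.\tag{7}$$
For small $e_1,e_2$, the matrix $(P_b(v_a))$ is close to an invertible diagonal matrix. Let $Q$ be the combination of the $P_b$ with $Q(v_J)=1$ and $Q(v_a)=0$ for $a<J$. Applying (O) to $L_JQ^2$ gives
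$$L_J(B_J)=2\sum_uM_uL_J(u)\,\|\nabla Q(u)\|^2.$$
The value $L_J(u_{ab})$ is zero if $b=J$. If $a<b<J$, it is a ratio of two positive determinants. The sum can thus vanish only if $\nabla Q(u_{ab})=0$ for all $a<b<J$, which forces $Q$ to be a multiple of $P_J$. This is impossible because $P_J(v_1)\ne0$, and (7) follows.

*Regularity.* Let $V$ be the space of forms in $\mathcal H_{2j}$ that are balanced on $U$ and vanish at every $v_a$. Write $f\in V$ as in (4). Vanishing at $v_a$ gives $x_{aa}=0$ for $a\ge3$. Then (5) gives $x_{22}=-x_{11}$ and, for $a,b\ge3$,
$$x_{ab}=0,\qquad x_{1b}=-\frac{g_{bb}}{2g_{1b}}x_{11},\qquad x_{2b}=\frac{g_{bb}}{2g_{2b}}x_{11}.$$
If $x_{11}=0$, then $f=2x_{12}P_1P_2$, and $f(v_1)=0$ forces $f=0$. Since $g_{1J}=c_J^2$ and $g_{2J}=1$, we also have
$$\nabla f(v_J)=\chi(f)\nabla L_J,\qquad\chi(f)=x_{11}\,g_{JJ}P_J(v_J)^2\Big(\frac1{c_Jc}-\frac1{c_J^2}\Big).$$
As $c\ne c_J$, the functional $\chi$ is injective on $V$.

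Suppose $(f,h)$ is annihilated by all partial derivatives of the joint system. Varying $\beta',B,\rho$ shows that $h$ is balanced on $U$ and singular at every $v_a$. Hence $h=L\tilde f$ with $\tilde f\in V$. Varying $\beta,M,\gamma$ then gives $f\in V$. Varying $v_J$ gives
$$0=\gamma_J\nabla f(v_J)+\nabla^2h(v_J)B_J=\gamma_J\chi(f)\nabla L_J+\chi(\tilde f)\big[L(B_J)\nabla L_J+L_J(B_J)\nabla L\big].$$
The vectors $\nabla L_J$ and $\nabla L$ are independent. By (7), $\chi(\tilde f)=0$, and then $\chi(f)=0$. Thus $f=h=0$. □

### 3.5 Saving one atom at the last level

**Lemma 3.7.** *For $U=S_J$, the system (E), (O\*) has a regular solution.*

*Proof.* We first solve the odd equation with each $v_a$ on line $a$. Fix nonvertex points $v_a$ on line $a$ for $a\ge4$. For a small $s<0$, take
$$v_1=(0,1,0),\qquad v_2=(s,0,1),\qquad v_3=(s,-1-s,1).$$
These are not vertices, and $v_1,v_2$ satisfy (6). The form $L'=\xi_1-s\xi_3$ vanishes at $v_2$ and $v_3$, and $\nabla L'\cdot\nabla L_2=0$. Put $\Omega=(L_3\cdots L_J)^2$.

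*The space of obstructions.* Let $Z$ be the space of $h\in\mathcal H_{2j+1}$ that are balanced on $U$ and singular at $v_2,\dots,v_J$. Such an $h$ has $j+1$ double zeros on each of lines $2,\dots,J$, so it vanishes on them.

Write $h=L_2\tilde h$. Balance at $u_{12}$ says that $\tilde h$ and its derivative along $\nabla L_2$ vanish there. Since $g_{12}=0$, the vector $\nabla L_2$ lies in $\ker L_1$. Thus the restriction of $h$ to line $1$ has a triple zero at $u_{12}$, in addition to $j-1$ other double zeros.

If also $h(v_1)=0$, then $h$ vanishes on line $1$, so $h=Fq$ with $q\in\mathcal H_j$. We have $\Delta h(u_{ab})=2g_{ab}\Pi_{ab}q(u_{ab})$. Hence $q$ vanishes at every vertex other than $u_{12}$, and it also vanishes at $v_2,\dots,v_J$. It has $j+1$ zeros on each of lines $3,\dots,J$, and so
$$h=\Omega L_1L_2(\lambda L_2+\lambda'L')$$
for some $\lambda,\lambda'\in\mathbb R$. Conversely, all these forms lie in $Z$.

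For $b\ge3$ put $\theta_b=L_2(v_b)/L_1(v_b)$ and $\ell_b=(g_{bb}/g_{1b})(\theta_bL_1-L_2)$. Consider the polynomial
$$h_*=\Omega L_2^2\Big(L_2+L_1\sum_{b\ge3}\frac{\ell_b}{L_b}\Big).$$
It is singular at each $u_{1b}$ with $b\ge3$, where its Laplacian is a multiple of $(g_{bb}L_2+g_{1b}\ell_b)(u_{1b})=0$. It vanishes to order at least three at the other vertices. It is singular at $v_2$, and also at $v_b$ for $b\ge3$ because $\ell_b(v_b)=0$. Since $h_*(v_1)\ne0$, the space $Z$ consists of the forms
$$h=\kappa h_*+\Omega L_1L_2(\lambda L_2+\lambda'L').$$

*A relation with nonzero coefficients.* On $Z$, the functionals $h(v_1)$, $\Delta h(v_2)$ and $\Delta h(v_3)$ are nonzero multiples of
$$\kappa,\qquad\lambda+d_2\kappa,\qquad\lambda+d_3\kappa,\tag{8}$$
respectively, where
$$d_2=\sum_{b\ge3}\frac{\ell_b}{L_b}(v_2),\qquad d_3=\theta_3+\frac{\nabla L_3\cdot\nabla\ell_3}{g_{33}}+\sum_{b\ge4}\frac{\ell_b}{L_b}(v_3).$$
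Here $\theta_3=-(1+s)/s$. The first term of $d_2$ equals $-3$, and the first two terms of $d_3$ sum to $2\theta_3-1$. The remaining terms stay bounded as $s\to0$. Fix $s$ so small that $d_2\ne d_3$.

The three functionals in (8) then satisfy a linear relation with all coefficients nonzero. By the definition of $Z$, it extends to an identity on $\mathcal H_{2j+1}$,
$$\sum_u\big[A_u\Delta h(u)+\beta_u'\cdot\nabla h(u)\big]+H_2\Delta h(v_2)+H_3\Delta h(v_3)=A_1h(v_1)+\sum_{a\ge2}B_a\cdot\nabla h(v_a),\tag{9}$$
with $H_2H_3A_1\ne0$.

Regard the coefficients in (9), and the position of $v_3$ along line $3$, as unknowns. This solution is regular. Indeed, by (8), a form annihilated by all variations of the coefficients is a multiple of $\Omega L_1L_2L'$. The gradient of that form vanishes on line $3$, while its Laplacian on that line has a simple zero at $v_3$. Since $H_3\ne0$, sliding $v_3$ does not annihilate it.

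*Joining the two equations.* Move $v_1$ and $v_2$ slightly as in Lemma 3.5. By regularity, (9) still has a regular solution with $H_2H_3A_1\ne0$, after a small slide of $v_3$ along its line. Lemma 3.5 solves (E) at these points. Put $\rho_1=A_1/\gamma_1$, and choose nonzero $\rho_u,H_u$ with $M_u\rho_u+H_u=A_u$. This solves (O\*).

Suppose $(f,h)$ is annihilated by all partial derivatives of the joint system. Varying $H_u,H_2,H_3,\rho_1,\beta',B$ shows that every functional occurring in (9) vanishes on $h$. Varying $\beta,M,\gamma$ then shows that $f$ is balanced on $U$ and vanishes at every $v_a$. In particular $f$ vanishes on line $3$. The derivative for sliding $v_3$ therefore involves only $h$, and regularity of (9) gives $h=0$.

Varying the $v_a$ now shows that $f$ is singular at each of them. At the undisplaced points these conditions force $f=0$. There all $x_{aa}$ in (4) vanish, so (5) makes $f$ a multiple of $P_1P_2$, which is not singular at $v_1$. Injectivity of a linear map is an open condition, so $f=0$ after a small displacement as well. □

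### 3.6 The first level and the induction

**Lemma 3.8.** *There are plain $1$-schemes with one node and three rays whose directions are arbitrarily close to $S_3$.*

*Proof.* For small $\eta>0$, let $(K_1,K_2,K_3)=(L_1,\,L_2-\eta L_1,\,L_3)$, and let $u_1,u_2,u_3$ be the dual basis. These directions tend to $S_3$ as $\eta\to0$. The inner products $\nabla K_a\cdot\nabla K_b$ for $a<b$ are $-\eta$, $1$ and $1-\eta$. Their product is negative, so there is a vector $z$ with
$$K_a(z)K_b(z)=-2\,\nabla K_a\cdot\nabla K_b\ne0\qquad(a\ne b).$$
The functional $\Delta f(0)+f_2(z)$ vanishes on $K_aK_b$ for $a\ne b$ and is positive on each $K_a^2$. It therefore equals $\sum_a\Gamma_af_2(u_a)$ with $\Gamma_a>0$. Taking $w_0=1$ and setting $\alpha_0,b_0,\sigma$ and all $B_a$ to zero gives a solution on $\mathcal P_3$.

Suppose $f\in\mathcal P_3$ is annihilated by all partial derivatives. Varying $\alpha_0,b_0$ gives $f_0=f_1=0$. Varying the $u_a$ gives $\nabla f_2(u_a)=0$ for each $a$, so $f_2=0$. Varying the $B_a$ makes $f_3$ a multiple of $K_1K_2K_3$. Varying $\sigma$ gives $f_3(z)=0$, so $f_3=0$. □

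*Proof of Theorem 3.1.* We claim that for every $j\ge1$ there are plain $j$-schemes with $\binom{j+2}{3}$ nodes whose $\binom{j+2}{2}$ ray directions are arbitrarily close to $S_{j+2}$. Lemma 3.8 is the case $j=1$.

For $j\ge2$, fix a neighbourhood of $S_{j+2}$. Lemma 3.6 gives a regular solution of (E), (O) for $U=S_{j+1}$ whose directions lie in that neighbourhood. By regularity, such a solution exists for every $U$ sufficiently close to $S_{j+1}$. The induction hypothesis supplies a plain $(j-1)$-scheme with such directions. Part 1 of Lemma 3.4 proves the claim, since $\binom{j+1}{3}+\binom{j+1}{2}=\binom{j+2}{3}$.

For $m=2$, apply Lemma 3.3 to a $1$-scheme. It has one node and three rays, so the pair has size $5$.

For $m\ge3$, apply Lemma 3.7 with $j=m-1$. Its solution persists for $U$ near $S_m$, and the claim supplies a plain $(m-2)$-scheme with such directions. Part 2 of Lemma 3.4 gives an $(m-1)$-scheme with $\binom{m+1}{3}$ nodes and $\binom{m+1}{2}-1$ rays. Lemma 3.3 gives a heat pair of order $m$ and size $\binom{m+1}{3}+\binom{m+1}{2}=\binom{m+2}{3}$. □

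The size $5$ at order two cannot be reduced. For independent draws $X_1,\dots,X_4$ from a centered law, consider the Aronhold invariant
$$\mathbb E\big[\det(X_1,X_2,X_3)\det(X_1,X_2,X_4)\det(X_1,X_3,X_4)\det(X_2,X_3,X_4)\big].$$
It depends only on the third moments. For four atoms $x_i$ with weights $w_i$, let $D$ be the determinant with rows $(1,x_i)$. By Cramer's rule, the minor omitting $x_i$ is $(-1)^{i+1}w_iD$, and the covariance $C$ satisfies $\det C=D^2\prod_iw_i$. The invariant therefore equals $24(\det C)^2$. The two laws of a centered heat pair of order two have equal third moments and covariances differing by $\tau I$, so they cannot both have at most four atoms.

## 4 Heat pairs of nearly minimal size in high dimension

We identify $\mathbb R^d$ with a hyperplane in $\mathbb R^{d+1}$ and use laws invariant under permutations of the coordinates. Only symmetric moments then need to be matched. In large dimension a single orbit supplies almost all the atoms.

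### 4.1 Result

**Theorem 4.1.** *For all $d,s\ge1$ there is a heat pair in $\mathbb R^d$ of order $s+1$ and size $\binom{d+16s+1}{s}$. For $s=1$ there is one of size $d+2$.*

The reduction to invariant polynomials is Sobolev's principle [11]. Symmetric node sets are used for fixed-degree cubature by Hinrichs and Novak [12] and by Dillon [13]. Lemma 4.2 is an elementary case of the theory of symmetric polynomials vanishing on diagonals; see Feigin, Jimbo, Miwa and Mukhin [14].

### 4.2 Symmetric polynomials on diagonals

For a symmetric polynomial $f$ in $r$ variables and $0\le j<r$, put
$$f^{[j]}(x_1,\dots,x_j;y)=f(x_1,\dots,x_j,y,\dots,y).$$
Thus $f^{[r-1]}=f$.

**Lemma 4.2.** *If $j\ge1$ and $f^{[j-1]}=0$, then $\prod_{l\le j}(x_l-y)^2$ divides $f^{[j]}$.*

*Proof.* The polynomial $f$ vanishes wherever its last $r-j+1$ coordinates are equal. At such a point, the partial derivatives in these coordinates are equal by symmetry. They sum to the derivative of $f^{[j-1]}$ in $y$, which is zero. Hence $(x_j-y)^2$ divides $f^{[j]}$, and symmetry gives the other factors. □

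**Lemma 4.3.** *For $r\ge1$ and $i\ge0$ there is a permutation-invariant set $A(r,i)\subset(0,\infty)^r$, with at most $4^{i+1}\binom{r+i}{i}$ points, on which no nonzero symmetric polynomial of degree at most $2i+1$ vanishes identically.*

*Proof.* For $0\le j\le\min(i,r-1)$, consider the points $(x_1,\dots,x_j;y)$ with
$$x_l=1+a_l,\qquad y=\tfrac12+a_0,\qquad a_l\in\mathbb Z_{\ge0},\qquad a_0+\dots+a_j\le2i+1-2j.$$
There are $\binom{2i+2-j}{j+1}\le4^{i+1}$ of them. By Newton interpolation they determine polynomials of degree at most $2i+1-2j$ in $j+1$ variables. Let $A(r,i)$ consist of all permutations of the corresponding vectors $(x_1,\dots,x_j,y,\dots,y)$. Each grid is symmetric in $x_1,\dots,x_j$, so
$$|A(r,i)|\le4^{i+1}\sum_{j\le i}\binom rj\le4^{i+1}\binom{r+i}{i}.$$

Let $f$ be symmetric, of degree at most $2i+1$, and zero on $A(r,i)$. Then $f^{[0]}=0$. If $f^{[j-1]}=0$, Lemma 4.2 writes $f^{[j]}$ as $\prod_l(x_l-y)^2$ times a polynomial of degree at most $2i+1-2j$. For $j\le i$ this polynomial vanishes on the grid, and for $j>i$ it is zero by degree. By induction $f=0$. □

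### 4.3 Matching the invariant moments

*Proof of Theorem 4.1.* Suppose first that $d<s$. Let $\mu$ be uniform on an interpolation set for polynomials of degree at most $2s+1$. For small $\tau$, a small change of its weights matches $\mu*N(0,\tau I)$ through that degree. The size is $\binom{d+2s+1}{d}\le2^{3s}\le\binom{16s}{s}$.

Now let $d\ge s$. Let $X\subset\mathbb R^{d+1}$ consist of the origin and, for $1\le r<s$, all vectors with exactly $r$ nonzero coordinates that form a point of $A(r,s-r)$. Let $O$ be the permutation orbit of the vector $e$ with $s$ ones followed by zeros. Let $\mathcal I$ be the space of symmetric polynomials of degree at most $2s+1$ that are invariant under translation along $(1,\dots,1)$.

We claim that $f\in\mathcal I$ is zero if it vanishes on $X$ and $\rho\mapsto f(\rho e)$ has a double zero at $\rho=1$. By translation invariance, each $f^{[r]}$ is determined by its values at $y=0$. Thus $f(0)=0$ gives $f^{[0]}=0$. If $f^{[r-1]}=0$, then
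$$f^{[r]}(x;0)=x_1^2\cdots x_r^2\,q(x),$$
where $q$ is symmetric of degree at most $2(s-r)+1$. There are three cases.

- For $r<s$, Lemma 4.3 gives $q=0$.
- For $r=s$, we have $q=q_0+q_1\sum_lx_l$. Then $f(\rho e)=\rho^{2s}(q_0+q_1s\rho)$, and the double zero gives $q=0$.
- For $r>s$, $q=0$ by degree.

This proves the claim.

Identify $\mathbb R^d$ with the hyperplane $E=\{\sum_lx_l=0\}$, so that $\mathcal I$ is the space of symmetric polynomials of degree at most $2s+1$ on $E$. Consider the orthogonal projections to $E$ of measures on $X\cup\rho O$ with one weight per orbit. By the claim, the map from the weights and $\rho$ to the dual of $\mathcal I$ is a submersion at positive weights and $\rho=1$.

Let $\mu$ be a probability law of this form with $\rho=1$ and all weights positive. For small $\tau>0$ there is a positive measure $\nu$ of the same form that agrees with $\mu*N(0,\tau I_E)$ on $\mathcal I$. Both are permutation invariant. Averaging over permutations shows that they agree on every polynomial of degree at most $2s+1$.

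For $s=1$ the size is $|X|+|O|=d+2$. In general, $4^{i+1}\binom si\le16^i\binom si\le\binom{16s}{i}$ for $i\ge1$, and so
$$|X|+|O|\le\binom{d+1}{s}+\sum_{i=1}^s\binom{d+1}{s-i}4^{i+1}\binom si\le\sum_{i=0}^s\binom{d+1}{s-i}\binom{16s}{i}=\binom{d+16s+1}{s}.\qquad\square$$

## 5 Comparison with cubature and remaining cases

A positive cubature for the Gaussian is a heat pair with $\mu=\delta_0$. Möller's bound, as stated in [12, Section 2], requires at least $13$, $26$ and $43$ nodes in $\mathbb R^3$ at degrees five, seven and nine. The pairs of Theorem 3.1 use $10$, $20$ and $35$ atoms. At fixed degree $2s+1$ and large $d$, Möller's bound is $(2+o(1))d^s/s!$, while Theorem 4.1 uses $(1+o(1))d^s/s!$ atoms. Neither set of transitions can therefore be reached by the cubature criterion.

The pairs also give the number of moments needed for worst-case identification. In $\mathbb R^3$ with $k\ne4$, the moments through degree $2m(3,k)$ determine the variance of every mixture in the model, and the moments through degree $2m(3,k)-1$ do not.

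Our theorems do not cover $(d,k)=(3,4)$, or the window just above each threshold when $d\ge4$. For fixed $d\ge4$ and large $k$ these windows cover all values of $k$. There the interpolation argument at the start of Section 4.3 gives only
$$c\,n^{-1/(2\lfloor m/2\rfloor)}\le\mathcal R_n(d,k)\le C\,n^{-1/(2m)},\qquad m=m(d,k).$$
In that regime the moment equations outnumber the parameters, so the regular solutions used in Section 3 do not exist.

## References

[1] S. Schubr. Sharp minimax rates for Gaussian location mixtures with unknown covariance. Fourth edition, November 2026.

[2] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007, 2020.

[3] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1):62–95, 2023.

[4] D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 11–20, 2013.

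[5] B. G. Lindsay. Moment matrices: applications in mixtures. *Annals of Statistics*, 17(2):722–740, 1989.

[6] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

[7] D. Agostini, C. Améndola, and K. Ranestad. Moment identifiability of homoscedastic Gaussian mixtures. *Foundations of Computational Mathematics*, 21:695–724, 2021.

[8] R. E. Curto and P. J. di Dio. Time-dependent moments from the heat equation and a transport equation. *International Mathematics Research Notices*, 2023(17):14955–14990.

[9] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 4:201–222, 1995.

[10] K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, 14(4):735–743, 1977.

[11] S. L. Sobolev. Cubature formulas on the sphere invariant under finite groups of rotations. *Soviet Mathematics Doklady*, 3:1307–1310, 1962.

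[12] A. Hinrichs and E. Novak. Cubature formulas for symmetric measures in higher dimensions with few points. *Mathematics of Computation*, 76:1357–1372, 2007. arXiv:math/0509101.

[13] T. Dillon. Fixed-strength spherical designs. arXiv:2502.06002, 2025.

[14] B. Feigin, M. Jimbo, T. Miwa, and E. Mukhin. A differential ideal of symmetric polynomials generated by Jack polynomials at $\beta=-(r-1)/(k+1)$. *International Mathematics Research Notices*, 2002(23):1223–1237.
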